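\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\def\done{\hspace*{\fill} \rule{1.8mm}{2.5mm}}
\def\Pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\HH{\mathbb{H}}

\begin{document}

\title{Inversion of Buffer Starvation Probabilities with Application to
Identifying Mixed-Exponential Traffic up to the Time Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the starvation probabilities of a playout buffer determine
the traffic that produced them. The buffer is a GI/GI/1 queue that prefetches
$x$ packets before playing. The inter-arrival law and the playback law are
both unknown, and no duration is measured. Suppose that inter-arrival times
are mixtures of exponentials, as for Poisson and ON/OFF sources, and let the
playback law be arbitrary. We prove that, within this class, the starvation
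probabilities at any set of thresholds with $\sum 1/x=\infty$ determine both
laws up to the time unit. For a mixture of $m$ exponentials, any $2m$
thresholds suffice. The arrival law is already determined by files of $x+1$
and $x+2$ packets, and for such files $2m$ cannot be lowered in general.
The proof rests on a convexity property of the starvation probability.
We also show that the M/M/1 ballot formula, if it holds for all file sizes at
infinitely many thresholds, characterizes the M/M/1 queue among all GI/GI/1
queues with positive times. As an application, we recover an ON/OFF source,
up to the time unit, from six starvation probabilities in closed form.
\end{abstract}

\section{Introduction}

A media player starves when it finishes one packet before the next has
arrived. To make this rare, it \emph{prefetches} $x$ packets before it starts
or resumes. Xu et al.\ \cite{Xu} computed the distribution of the number of
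starvations in a file of $N$ packets. They used the Ballot theorem for the
M/M/1 and M/D/1 queues, and recursive equations for an ON/OFF source.
Their computations take the arrival and playback laws as input.

The goal of this paper is the converse. A provider can vary the threshold
and record where playback stops.
\emph{Do these records determine the arrival law and the playback law?}
The records contain no durations, so the unit of time is necessarily lost.

Without prefetching, that is for $x=1$, much more can be lost. Let the
inter-arrival and playback times have the same continuous law. By Sparre
Andersen's theorem \cite[Ch.~XII]{Feller}, the starvation probabilities are
then those of the M/M/1 queue with traffic intensity one, whatever that law
is. Irregular playback can therefore hide bursty arrivals completely.

We show that prefetching removes this ambiguity for sources whose
inter-arrival time is a mixture of exponentials. The first approach treats
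the threshold as the order of a moment. A starvation after exactly $x$
packets reveals the distribution of the exponential rates, but only through
an unknown change of variable that depends on the playback law. A starvation
after $x+1$ packets gives a nonlinear equation for this change of variable.
The key step is that the equation is strictly monotone, so that its solution
is unique up to scale. The second approach uses generating functions over all
file sizes. It saves one threshold, and its asymptotic form applies to
sources that are not mixtures of exponentials.

Our results are listed below. ``Determined'' always means up to the time unit.

\begin{itemize}
\item Among queues with mixed-exponential arrivals and arbitrary playback,
both laws are determined by any set of thresholds with $\sum1/x=\infty$.
Any $2m$ thresholds suffice if the mixture has $m$ components
(Theorem~\ref{th:main}).

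\item The arrival law in that theorem needs only the file sizes $x+1$ and
$x+2$. With these sizes, $2m-1$ thresholds never suffice when the playback
law has infinite support (Proposition~\ref{pr:sharp}).

\item With all file sizes, $2m-1$ thresholds suffice among finite mixtures,
under a decay condition on the playback transform. In particular, one
threshold $x\ge3$ separates the M/M/1 queue from every ON/OFF queue, whatever
the playback law of the latter (Theorem~\ref{th:save}).

\item With all file sizes, any infinite set of thresholds determines the
M/M/1 queue among all GI/GI/1 queues with positive times
(Theorem~\ref{th:mm1}). Under a Cram\'er condition, it also determines a
queue within Bondesson's class, which contains constant and gamma times
(Theorem~\ref{th:bond}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:moment}
develops the moment approach and Section~\ref{sec:gf} the generating function
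approach. Section~\ref{sec:large} treats large thresholds.
Section~\ref{sec:app} gives inversion procedures, which
Section~\ref{sec:num} illustrates. Section~\ref{sec:conc} lists what remains
open.

\section{Related Work}
\label{sec:related}

Work on starvation has addressed the direct problem. Besides the exact
analysis of \cite{Xu}, ParandehGheibi et al.\ \cite{Par} bound the initial
buffer needed for a given interruption probability. Combes et al.\
\cite{Combes} bound the starvation probability in multipath streaming.

Inference for queues is surveyed by Asanjarani et al.\ \cite{ANT}.
Identifiability of GI/G/$k$ queues from timed observations goes back at least
to Ross \cite{Ross}. Hall and Park \cite{HP} estimate the service law of an
infinite-server queue from the lengths of its busy periods. Jacobovic and
Kobzantsev \cite{JK} estimate it from the workload of a possibly unstable
M/G/1 queue. All three use measured durations. If the arrivals are known to
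be Poisson, counts are enough, since the branching equation for the number
served in a busy period can be solved for the service transform.

The closest uniqueness results concern random walks. Chaumont and Doney
\cite{CD} conjectured that a walk is determined by its upward space-time
Wiener--Hopf factor, or equivalently by the laws of its running maxima. They
proved this in several cases, including a completely monotone right tail.
Kwa\'snicki \cite{Kw} proved it for every walk that can move upward.
A starvation probability is the probability that such a maximum exceeds one
random level, whose law is itself unknown. Thus \cite{CD,Kw} use the whole
distribution of each maximum, while we have one number per threshold.
In return, we need assumptions on the laws.

Some of our tools are borrowed. The monotonicity in Lemma~\ref{le:rigid} is
of the same kind as the displacement convexity of interaction energies
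\cite{McCann}. The partial fractions in Lemma~\ref{le:roots} are the classical
Wiener--Hopf solution for rational transforms \cite{Asm}, and
Lemma~\ref{le:curve} is an argument of Cram\'er--Lundberg type.
Theorem~\ref{th:mm1} reduces to an equation of Dugu\'e \cite{Dugue}, which we
solve with the theorem of Lau and Rao \cite{LR}. To our knowledge, the
following are new: i) the use of the threshold to identify both laws of a
queue from counts; ii) the recovery of the arrival law from two file sizes
under an unknown playback law; iii) the converse to the ballot formula.

\section{Identification Using a Moment Approach}
\label{sec:moment}

In this section we express the first two starvation probabilities as moments
and then invert them.

\subsection{System Description}

The inter-arrival times $A_1,A_2,\dots$ are i.i.d.\ copies of $A$. The playback
times $B_1,B_2,\dots$ are i.i.d.\ copies of $B$, independent of the arrivals.
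Throughout, $A$ and $B$ take values in $(0,\infty)$. We assume no moments and
no stability. Put $T_j=B_1+\dots+B_j$, $T_0=0$, and
\[
a(\theta)=\E e^{\theta A},\qquad b(\theta)=\E e^{-\theta B}.
\]
The function $b$ is an analytic bijection of $(0,\infty)$ onto $(0,1)$ with
$b'<0$.

Playback starts when packet $x\ge1$ arrives, and we number the $A_i$ from that
instant. Define
\begin{equation}
\tau_x=\inf\{n\ge1: A_1+\dots+A_n>T_{x+n-1}\}
\label{eq:tau}
\end{equation}
and $f_n(x)=\Pr(\tau_x=n)$. The first starvation follows packet $x+\tau_x-1$.
A file of $N>x$ packets therefore starves with probability
\[
P_s(N,x)=\sum\nolimits_{n=1}^{N-x}f_n(x).
\]
Playback always resumes at an arrival instant, so the numbers of packets
played between starvations are i.i.d. Hence $P_s(\cdot,x)$ determines the
distribution of the number of starvations for every $N$. For the M/M/1 queue
with rates $\lambda$ and $\mu$, Theorem~1 of \cite{Xu} gives the
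\emph{ballot formula}
\begin{equation}
P_s(N,x)=\sum_{k=x}^{N-1}\frac{x}{2k-x}\binom{2k-x}{k}p^{k-x}q^k,
\label{eq:ballot}
\end{equation}
where $p=\lambda/(\lambda+\mu)$ and $q=1-p$.

We compare $(A,B)$ with a second queue, whose quantities carry a tilde.
The queues are \emph{equivalent} if, for some $c>0$, the variables $c\tilde A$
and $c\tilde B$ have the laws of $A$ and $B$. Let $X$ be a set of thresholds.
The queues \emph{agree on $X$} if $P_s(N,x)=\tilde P_s(N,x)$ for all $x\in X$
and $N>x$. They \emph{agree on $X$ for short files} if this holds for
$N=x+1$ and $N=x+2$, that is, if $f_1$ and $f_2$ coincide on $X$.

A source is \emph{mixed-exponential} if
\[
\Pr(A>t)=\int e^{-st}\,\nu(ds)
\]
for a probability measure $\nu$ on $(0,\infty)$. It has $m$ \emph{phases} if
$\nu$ consists of atoms $s_1<\dots<s_m$ with weights $w_i>0$. A Poisson source
has one phase. The ON/OFF source of \cite{Xu} is a renewal source with two
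phases \cite{Kuc}. Pareto laws of the second kind and Weibull laws with shape
below one are mixtures with a continuous $\nu$ \cite{FW}.

We use two classical facts \cite{BE}.

\noindent\textbf{M\"untz's Theorem:} {\em If $X$ is a set of positive integers
with $\sum_{x\in X}1/x=\infty$, then a finite signed measure on $(0,1)$ that
annihilates $y^x$ for all $x\in X$ is zero.}

\noindent\textbf{Descartes' Rule:} {\em A nonzero real combination of $n$
distinct powers of $y$ has at most $n-1$ positive zeros, counted with
multiplicity.}

Descartes' rule has two consequences. First, combinations of $n$ given powers
interpolate arbitrary values at $n$ positive points, or arbitrary values and
first derivatives at $\lfloor n/2\rfloor$ positive points. Second, given $j$
positive points and $2j+1$ powers, some combination vanishes at these points
and is positive elsewhere on $(0,\infty)$. Indeed, a nonzero combination with
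$j$ double zeros exists, and it can have no further zero or sign change.

\subsection{Short Files as Moments}

Consider a mixed-exponential source. Let $\pi$ be the image of $\nu$ under
$b$. For $0<y<y'<1$ and $r>0$ define
\begin{gather*}
\ell(y)=-\log b^{-1}(y),\qquad r(y,y')=\ell(y')-\ell(y),\\
k(r)=1/(e^r-1).
\end{gather*}
The function $\ell$ is smooth with $\ell'>0$. Let $\omega$ be the finite
measure $(y+y')\,\pi(dy)\pi(dy')$ on $\{y<y'\}$, and put
\begin{equation}
J(u)=\int_{\{y<u<y'\}}k(r)\,d\omega,\qquad 0<u<1.
\label{eq:J}
\end{equation}
For each atom $y=b(s)$ of $\pi$, put $e_y=\pi\{y\}^2\,y\,s\,|b'(s)|$.
Finally, let
\[
\kappa(du)=J(u)\,du+\sum\nolimits_y e_y\,\delta_y(du).
\]

\begin{lemma}
\label{le:mom}
The measure $\kappa$ is finite. For $g(y)=y^x$ with $x\ge1$, we have
$f_1(x)=\int g\,d\pi$ and
\begin{equation}
f_2(x)=\int g'\,d\kappa+L[g],
\label{eq:f2}
\end{equation}
where $L[g]=\iint_{y<y'}y'\,(g(y')-g(y))\,\pi(dy)\pi(dy')$.
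\end{lemma}
\noindent\textbf{Proof:}
First, $f_1(x)=\Pr(A_1>T_x)=\int b(s)^x\nu(ds)$. Next, condition on $A_1$ and
$A_2$ having rates $s$ and $s'$, and write $y=b(s)$, $y'=b(s')$. The
conditional probability of $\tau_x=2$ is
\[
y'\,\E\int_0^{T_x}se^{-su}e^{-s'(T_x-u)}\,du .
\]
For $s=s'$ this equals $y\,s\,|b'(s)|\,g'(y)$, which produces the atoms of
$\kappa$. For $s\ne s'$ it equals $y's\,(g(y')-g(y))/(s-s')$.
Take $s>s'$, so that $y<y'$ and $s/s'=e^r$. The two orders of the rates
together contribute $g(y')-g(y)$ times
\[
\frac{y's+ys'}{s-s'}=y'+(y+y')\,k(r).
\]
Write $g(y')-g(y)=\int_y^{y'}g'(u)\,du$ in the term with $k(r)$. Tonelli's
theorem gives \eqref{eq:f2}. The case $x=1$ shows that $\kappa$ has mass at
most one. \done

The measure $\pi$ alone says little about $\nu$, because $b$ is unknown.
The next lemma shows that $J$ supplies what is missing.

\begin{lemma}
\label{le:rigid}
If $\pi=\tilde\pi$ and $J=\tilde J$ almost everywhere, then $\ell-\tilde\ell$
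is constant $\pi$-almost everywhere.
\end{lemma}
\noindent\textbf{Proof:}
The two queues share the measure $\omega$. Integrate the identity
$J=\tilde J$ against $\ell'(u)\,du$, and then against $\tilde\ell'(u)\,du$.
By Tonelli's theorem,
\begin{align*}
\int r\,k(r)\,d\omega&=\int r\,k(\tilde r)\,d\omega,\\
\int\tilde r\,k(\tilde r)\,d\omega&=\int\tilde r\,k(r)\,d\omega .
\end{align*}
Since $rk(r)\le1$, both left sides are finite, and hence so are both right
sides. We may therefore combine the identities into
\[
\int(r-\tilde r)\big(k(r)-k(\tilde r)\big)\,d\omega=0 .
\]
The function $k$ is strictly decreasing, so the integrand is negative
wherever $r\ne\tilde r$. Thus $r=\tilde r$ holds $\omega$-almost everywhere.
In other words, $\ell-\tilde\ell$ takes equal values at
$\pi\otimes\pi$-almost every pair of points. \done

\subsection{Identification of the Two Laws}

\begin{theorem}
\label{th:main}
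Consider two queues with mixed-exponential sources and arbitrary playback
laws. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\sum_{x\in X}1/x=\infty$;
\item[(ii)] the first source has $m$ phases and $|X|\ge2m$;
\item[(iii)] both sources have at most $m$ phases and $|X|\ge2m-1$.
\end{itemize}
If the queues agree on $X$ for short files, then $c\tilde A$ has the law of
$A$ for some $c>0$. If, in addition, they agree on $X$ for all file sizes, or
the support of $\nu$ has an accumulation point in $(0,\infty)$, then the
queues are equivalent.
\end{theorem}
\noindent\textbf{Proof:}
Let $\mathcal G$ be the span of $1$ and the powers $y^x$, $x\in X$.

\emph{Step 1: $\pi=\tilde\pi$.} By Lemma~\ref{le:mom}, $\pi-\tilde\pi$
annihilates $\mathcal G$. In case (i), M\"untz's theorem applies. In case
(ii), choose $g\in\mathcal G$ that vanishes at the $m$ atoms of $\pi$ and is
positive elsewhere. Then $\int g\,d\tilde\pi=0$, so the second source has at
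most $m$ phases. This reduces (ii) to (iii). In case (iii), $\pi-\tilde\pi$ is
carried by at most $2m$ points. It vanishes because $\mathcal G$ interpolates
arbitrary values there.

\emph{Step 2: $\kappa=\tilde\kappa$.} The functional $L$ depends only on $\pi$.
Hence \eqref{eq:f2} gives $\int g'\,d\kappa=\int g'\,d\tilde\kappa$ for
$g\in\mathcal G$. In case (i), apply M\"untz's theorem to the exponents $x-1$
with $x\in X\setminus\{1\}$. In case (iii), both integrals depend only on the
values of $g$ and $g'$ at the atoms of $\pi$. These can be prescribed freely
within $\mathcal G$. The equality thus holds for all polynomials, and
$\kappa=\tilde\kappa$.

\emph{Step 3: the arrival law.} The absolutely continuous parts of $\kappa$
and $\tilde\kappa$ coincide, so $J=\tilde J$ almost everywhere.
By Lemma~\ref{le:rigid}, $\tilde b^{-1}=c\,b^{-1}$ holds $\pi$-almost
everywhere for some $c>0$. Multiply $\tilde A$ and $\tilde B$ by $c$. Since
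$\nu$ is the image of $\pi$ under $b^{-1}$, we now have $\tilde\nu=\nu$. By
continuity, $\tilde b=b$ on the support of $\nu$. If this support has an
accumulation point in $(0,\infty)$, then $\tilde b=b$ by analyticity.

\emph{Step 4: the playback law.} In the remaining case $\nu$ is purely atomic
and the queues agree on $X$. Put
\[
c_j(s)=\E\big[e^{-sB}(sB)^j/j!\big]=(-s)^jb^{(j)}(s)/j!.
\]
We prove by induction that $c_j=\tilde c_j$ at every atom of $\nu$. Step 3
gives $j=0$. Let $n\ge2$ and assume the claim for $j\le n-2$.

Condition on the rates $\sigma_1,\dots,\sigma_n$ of $A_1,\dots,A_n$, and let
$\mathcal Bg(t)=\E g(t+B)$. Follow the amount $t$ of playback time in the
buffer from one arrival to the next. This shows that the conditional
probability of $\tau_x=n$ is $\mathcal B^xg_1(0)$, where
$g_n(t)=e^{-\sigma_nt}$ and
\[
g_i(t)=\int_0^t\sigma_ie^{-\sigma_iu}\,\mathcal Bg_{i+1}(t-u)\,du .
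\]
Let $V_i$ be the span of the functions $t^je^{-st}$, where $j$ is smaller than
the multiplicity of $s$ in $(\sigma_i,\dots,\sigma_n)$. Convolution with
$e^{-\sigma_it}$ maps $V_{i+1}$ into $V_i$. The operator $\mathcal B$ preserves
$V_i$, and its action there depends on $B$ only through the corresponding
$c_j(s)$. So the conditional probabilities are the same for both queues,
unless all $n$ rates are equal.

Suppose that they all equal $s$. The first $n$ arrivals are then those of a
Poisson process. Its numbers of points $Y_1,Y_2,\dots$ during successive
playback times are i.i.d.\ with law $(c_j(s))_{j\ge0}$. The event $\tau_x=n$
says that $Y_1+\dots+Y_{x+j-1}\ge j$ for $1\le j<n$, and that
$Y_1+\dots+Y_{x+n-1}=n-1$. An outcome involves $c_{n-1}(s)$ exactly when one of
$Y_1,\dots,Y_x$ equals $n-1$ and the other $x+n-2$ counts vanish.
Therefore, for $x\in X$,
\begin{align*}
0&=f_n(x)-\tilde f_n(x)\\
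&=x\sum\nolimits_s\nu\{s\}^n\big(c_{n-1}(s)-\tilde c_{n-1}(s)\big)\,b(s)^{x+n-2}.
\end{align*}
The sum is the $x$-th moment of a finite signed measure on the distinct points
$b(s)$. This measure is zero, by M\"untz's theorem in case (i) and by
interpolation in case (iii). The induction is complete. All derivatives of $b$
and $\tilde b$ now agree at one point, so $b=\tilde b$. \done

For short files the number $2m$ in (ii) is exact.

\begin{Proposition}
\label{pr:sharp}
Let the source have $m$ phases, let $B$ have infinite support, and let
$|X|=2m-1$. Then some queue whose source has $m+1$ phases agrees with the given
queue on $X$ for short files.
\end{Proposition}
The proof is in the Appendix.

\noindent\textbf{Remark 1:} Take $m=1$ in case (ii). If a queue with a
mixed-exponential source satisfies \eqref{eq:ballot} for short files at two
thresholds, then its source is Poisson. Four probabilities suffice for this
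conclusion, whatever the playback law.

\section{Identification Via Generating Functions}
\label{sec:gf}

In this section we use all file sizes together, which allows us to go below
the bound of Proposition~\ref{pr:sharp}.

\subsection{Continuation to Negative Arguments}

Let $S_n$ be a random walk with $S_0=0$ and steps distributed as $A-B$. For
$t\ge0$ and $|z|<1$, put
\[
\Psi_z(t)=\E\,z^{\inf\{n\ge1:\,S_n>t\}},
\]
with $z^\infty=0$. Pairing $A_i$ with $B_{x+i-1}$ in \eqref{eq:tau} gives, for
any queue,
\begin{equation}
D_x(z):=\sum\nolimits_{n\ge1}f_n(x)z^n=\E\,\Psi_z(T_{x-1}).
\label{eq:D}
\end{equation}

Now let the source have $m$ phases, and extend $a$ as the rational function
$\sum_jw_js_j/(s_j-\theta)$. Its derivative is positive. It has one zero
$\zeta_i$ in each interval $(s_i,s_{i+1})$, and we set $\zeta_m=\infty$.
On $(s_i,\zeta_i)$ the function $-ab$ decreases from $\infty$ to $0$ with
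negative derivative. So for $z<0$ the equation $z\,a(\theta)b(\theta)=1$ has a
unique root $\gamma_i(z)$ in this interval. The root is real-analytic in $z$ and
tends to $\zeta_i$ as $z\to-\infty$. Define
\begin{equation}
C_i(z)=\frac{\prod_j(1-\gamma_i/s_j)}{\prod_{j\ne i}(1-\gamma_i/\gamma_j)} .
\label{eq:C}
\end{equation}

\begin{lemma}
\label{le:roots}
The function $D_x$ continues real-analytically from $(-1,0)$ to $(-\infty,0)$,
where
\[
D_x(z)=\sum\nolimits_{i=1}^mC_i(z)\,b(\gamma_i(z))^{x-1}.
\]
Every $C_i(z)$ is negative. As $z\to-\infty$, each $C_i$ with $i<m$ has a finite
nonzero limit, and $C_m=O(\gamma_m)$.
\end{lemma}
\noindent\textbf{Proof:}
Fix $z\in(-1,0)$ and extend $\Psi_z$ by $1$ on $t<0$. It satisfies
$\Psi_z(t)=z\,\E\Psi_z(t+B-A)$ for $t\ge0$. By contraction, it is the only
bounded solution with these values on $t<0$.

Let $\Psi(t)=\sum_iC_ie^{-\gamma_it}$ for $t\ge0$ and $\Psi(t)=1$ for $t<0$.
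Direct integration gives, for $u\ge0$,
\begin{multline*}
\E\Psi(u-A)=\sum_iC_i\,a(\gamma_i)e^{-\gamma_iu}\\
+\sum_jw_je^{-s_ju}\Big(1+\sum_i\frac{C_is_j}{\gamma_i-s_j}\Big).
\end{multline*}
Each bracket vanishes, as we see by putting $\theta=s_j$ in the partial
fraction expansion
\[
\prod_j\frac{1-\theta/s_j}{1-\theta/\gamma_j}
=1+\sum_i\frac{C_i\theta}{\gamma_i-\theta}.
\]
Put $u=t+B$ and use $z\,a(\gamma_i)b(\gamma_i)=1$. Then $\Psi$ solves the
equation, so $\Psi=\Psi_z$. The formula follows from \eqref{eq:D}, and its right
side is real-analytic for all $z<0$.

The numerator of \eqref{eq:C} has $i$ negative factors and the denominator has
$i-1$, so $C_i<0$. The statements about limits follow from \eqref{eq:C},
because the $\zeta_i$ are distinct from each other and from the $s_j$. \done

\subsection{Saving One Threshold}

\begin{theorem}
\label{th:save}
Let the first source have $m$ phases. Suppose that $|X|\ge2m-1$ and that
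\begin{equation}
\lim_{\theta\to\infty}\theta\,b(\theta)^{x-1}=0\quad\text{for all }x\in X.
\label{eq:decay}
\end{equation}
Let the second queue have any finite number $\tilde m$ of phases and any
playback law. If the queues agree on $X$, they are equivalent.
\end{theorem}
\noindent\textbf{Proof:}
Choose a finite combination $g(y)=\sum_{x\in X}g_xy^{x-1}$ that vanishes at the
$m-1$ points $b(\zeta_i)$, $i<m$, and is positive elsewhere on $(0,\infty)$.
Apply Lemma~\ref{le:roots} to $\sum g_xD_x=\sum g_x\tilde D_x$. For all $z<0$,
\[
\sum_{i=1}^mC_i\,g(b(\gamma_i))
=\sum_{i=1}^{\tilde m}\tilde C_i\,g(\tilde b(\tilde\gamma_i)).
\]
Let $z\to-\infty$. On the left, the terms with $i<m$ tend to zero by the choice
of $g$, and the last term does so by \eqref{eq:decay}. All terms on the right
are nonpositive, so each of them tends to zero. Hence $g$ vanishes at the
$\tilde m-1$ distinct points $\tilde b(\tilde\zeta_i)$, $i<\tilde m$.
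This gives $\tilde m\le m$, and Theorem~\ref{th:main}(iii) applies. \done

\noindent\textbf{Remark 2:} The limit in \eqref{eq:decay} is zero for $x\ge3$ if
$B$ has a bounded density, and for $x\ge2$ if $B$ is constant. So no ON/OFF
source with positive switching rates satisfies \eqref{eq:ballot} for all $N$ at
even one threshold $x\ge3$, whatever the playback law and the value of $p$.
At $x=1$, every such source satisfies \eqref{eq:ballot} with $p=1/2$ when $B$ has
the law of $A$. Condition \eqref{eq:decay} therefore cannot be dropped.

\section{Large Threshold Analysis of General Sources}
\label{sec:large}

We now drop the assumption that the source is mixed-exponential. Here
$a(\theta)$ again denotes the expectation, which may be infinite. For two
queues, let $h=\tilde b^{-1}\circ b$. This is an analytic bijection of
$(0,\infty)$ with $h'>0$.

\begin{lemma}
\label{le:curve}
Suppose that two queues agree on an infinite set of thresholds. If $\theta>0$
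and $1<a(\theta)b(\theta)<\infty$, then $\tilde a(h(\theta))=a(\theta)$.
\end{lemma}
\noindent\textbf{Proof:}
Fix $z\in(0,1)$ and write $\phi=ab$. The strong Markov property gives
$\Psi_z(t+t')\ge\Psi_z(t)\Psi_z(t')$. So $d_j=D_{j+1}(z)$ satisfies
$d_{i+j}\ge d_id_j$. The $d_j$ are all positive if $\Pr(A>B)>0$, and all zero
otherwise. By Fekete's lemma, $\Lambda(z)=\lim_jd_j^{1/j}$ exists. It is the
same for both queues.

Let $M=\max_{0\le n\le G}S_n$, where $G$ is independent of the walk and
$\Pr(G\ge n)=z^n$. Then $\Psi_z(t)=\Pr(M>t)$. Let $U$ be the renewal measure
of the law $e^{-\theta u}\Pr(B\in du)/b(\theta)$, whose mean is finite and
positive. By \eqref{eq:D},
\begin{equation}
\sum_{j\ge0}b(\theta)^{-j}d_j=\E\int_{[0,M)}e^{\theta u}\,U(du).
\label{eq:series}
\end{equation}
By the renewal theorem \cite[Ch.~XI]{Feller}, the integral over $[0,t)$ lies
between two positive multiples of $e^{\theta t}$ for large $t$. Also
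$e^{\theta S_G}\le e^{\theta M}\le\sum_{n\le G}e^{\theta S_n}$, so
\[
(1-z)\sum_{n\ge0}(z\phi(\theta))^n\le\E e^{\theta M}\le\sum_{n\ge0}(z\phi(\theta))^n.
\]
Thus \eqref{eq:series} converges exactly when $z\phi(\theta)<1$.

Suppose that $z\phi(\theta)<1$. Convergence gives $b(\theta)\ge\Lambda(z)$.
For $0<\theta'<\theta$ we get $\tilde b(h(\theta'))>\Lambda(z)$. The series of the
second queue then converges at $h(\theta')$, so $z\tilde\phi(h(\theta'))<1$.
Monotone convergence gives $z\tilde\phi(h(\theta))\le1$. Varying $z$, we obtain
$\tilde\phi(h(\theta))\le\max\{1,\phi(\theta)\}$. By symmetry,
\[
\max\{1,\tilde\phi(h(\theta))\}=\max\{1,\phi(\theta)\}.
\]
Since $\tilde b(h(\theta))=b(\theta)$, the lemma follows. \done

\subsection{A Converse to the Ballot Formula}

We need the following result \cite{LR}.

\noindent\textbf{Lau--Rao Theorem:} {\em Let $W\ge0$ be locally integrable on
$[0,\infty)$ and not almost everywhere zero. Let $\chi$ be a finite measure on
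$(0,\infty)$ with $W(t)=\int W(t+u)\chi(du)$ for $t\ge0$. Then, for some real
$c$ and up to a null set, $e^{ct}W(t)$ is constant if $\chi$ is non-lattice, and
has period $\delta$ if the support of $\chi$ generates $\delta\mathbb Z$.}

\begin{theorem}
\label{th:mm1}
Fix $p\in(0,1)$. Suppose that a GI/GI/1 queue $(\tilde A,\tilde B)$ with positive
times satisfies \eqref{eq:ballot} for infinitely many $x$ and all $N>x$. Then it
is an M/M/1 queue with traffic intensity $p/q$.
\end{theorem}
\noindent\textbf{Proof:}
Compare it with an M/M/1 queue with $\lambda/\mu=p/q$. For $\theta$ slightly
below $\lambda$, that queue has $1<ab<\infty$ and $ab=qa+pb$. By
Lemma~\ref{le:curve}, $\tilde a\tilde b=q\tilde a+p\tilde b<\infty$ on an interval.
Uniqueness of two-sided Laplace transforms gives
\begin{equation}
\mathrm{Law}(\tilde A-\tilde B)=q\,\mathrm{Law}(\tilde A)+p\,\mathrm{Law}(-\tilde B).
\label{eq:dugue}
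\end{equation}
Hence $W(t)=\Pr(\tilde A>t)$ satisfies $\E W(t+\tilde B)=qW(t)$ for $t\ge0$.
Apply the Lau--Rao theorem with $\chi=\mathrm{Law}(\tilde B)/q$. Its conclusion
holds at every $t$ by right continuity. Moreover $W(0)=1$ and $W(\infty)=0$, so
$c>0$.

Suppose that the support of $\tilde B$ generates $\delta\mathbb Z$. Reducing
\eqref{eq:dugue} modulo $\delta$ shows that $\tilde A\in\delta\mathbb Z$ almost
surely. Since $W(j\delta)=e^{-cj\delta}$, the law of $\tilde A$ charges every
positive multiple of $\delta$. Then $\Pr(\tilde A=\tilde B)>0$, whereas the right
side of \eqref{eq:dugue} has no atom at zero.

So $\tilde B$ is non-lattice and $\tilde A$ is exponential. Rescale so that its
rate is $\lambda$. Then $\tilde b=q\tilde a/(\tilde a-p)=\mu/(\mu+\theta)$ on an
interval, and $\tilde B$ is exponential with rate $\mu$. \done

\subsection{Extension to Smooth Sources}

A positive variable $Y$ is in \emph{Bondesson's class} if
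$\psi_Y(\theta)=-\log\E e^{-\theta Y}$ has the form
\begin{equation}
\psi_Y(\theta)=c\,\theta+\int_{(0,\infty)}\frac{\theta}{\theta+s}\,\xi(ds)
\label{eq:cbf}
\end{equation}
with $c\ge0$ and a positive measure $\xi$. The class contains constants, gamma
and lognormal laws, mixtures of exponentials, and their independent sums
\cite{Bond}. It thus includes sources that are more regular than Poisson.

\begin{theorem}
\label{th:bond}
Let $A,B,\tilde A,\tilde B$ be in Bondesson's class, and suppose that
$1<a(\theta)b(\theta)<\infty$ for some $\theta>0$. If the queues agree on an
infinite set of thresholds, they are equivalent.
\end{theorem}
\noindent\textbf{Proof:}
Let $\HH$ be the open upper half-plane. By \eqref{eq:cbf},
\[
F(\theta)=(F_1,F_2)(\theta)=\big(-\psi_A(-\theta),\,\psi_B(\theta)\big)
\]
maps $\HH$ holomorphically into $\HH^2$.

We first describe $F$ near the boundary. The function $\psi_Y$ is continuous on
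the closed right half-plane. For $\theta$ in the closed first quadrant,
$\theta/(\theta+s)$ lies in that quadrant and has modulus at least
$|\theta|/(|\theta|+s)$. With conjugation, this gives
$\sqrt2\,|\psi_Y(\theta)|\ge\psi_Y(|\theta|)$ for $\mathrm{Re}\,\theta\ge0$.
The right side tends to infinity with $|\theta|$, since $Y>0$.

Suppose now that $\eta_n$ leaves every compact subset of $\HH$ and that
$F(\eta_n)\to(u,v)\in\mathbb C^2$. Pass to a subsequence that stays in the closed
right or the closed left half-plane. It is bounded, so a further subsequence
converges to a real $\eta$ with
\begin{equation}
\eta\ge0,\ v=F_2(\eta)\quad\text{or}\quad\eta\le0,\ u=F_1(\eta)\le0 .
\label{eq:bdry}
\end{equation}
In both cases $(u,v)\notin\HH^2$. So $F:\HH\to\HH^2$ is proper. The same
statements hold for $\tilde F$.

The hypothesis on $ab$ holds on an open interval $I$, and $\tilde a\circ h=a$ on
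$I$ by Lemma~\ref{le:curve}. The map $F$ continues analytically across $I$ as
$(\log a,-\log b)$, and $\tilde F$ does likewise across $h(I)$. Hence
$\tilde F\circ h=F$ near $I$. Since $h'>0$, the analytic set
\[
Z=\{(\theta,\eta)\in\HH^2:F(\theta)=\tilde F(\eta)\}\ne\HH^2
\]
contains the graph of $h$ over the upper side of $I$. Let $\mathcal R$ be the
normalization of the irreducible curve in $Z$ that contains this graph. It is a
connected Riemann surface \cite{Chirka}. Its two projections to $\HH$ are
nonconstant, and they are proper because $F$ and $\tilde F$ are. Each is
therefore a finite branched covering.

To find the degrees, let $(\theta_n,\eta_n)\in Z$ with $\theta_n\to\theta_0\in I$.
Then $\tilde F(\eta_n)\to F(\theta_0)$, whose coordinates are real and positive.
So $\eta_n$ leaves every compact set, and \eqref{eq:bdry} for $\tilde F$ forces
$\eta_n\to h(\theta_0)$. The function $\tilde F_2$ is injective near that point,
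so $\eta_n=h(\theta_n)$ for large $n$. Over a small half-disc at $\theta_0$, the
set $Z$ is thus exactly the graph of $h$. The first projection has degree one,
and by symmetry so has the second.

It follows that $h$ extends to an automorphism of $\HH$, which is a M\"obius
map. As $h$ is an increasing analytic bijection of $(0,\infty)$, we get
$h(\theta)=c\theta$. Thus $\tilde a(c\theta)=a(\theta)$ and
$\tilde b(c\theta)=b(\theta)$ on $I$. \done

\section{Application to Streaming Traffic}
\label{sec:app}

Equivalent queues have the same starvation behavior at every threshold. Under
the theorems above, the thresholds that a provider has tried therefore
determine the outcome of those it has not. For sources with finitely many
phases, the proof of Theorem~\ref{th:main} also gives a procedure.

\subsection{Sources with $m$ Phases}

Write $y_i=b(s_i)$, so that $y_1>\dots>y_m$.
\begin{itemize}
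\item \textbf{Step 1:} Solve the moment equations $f_1(x)=\sum_iw_iy_i^x$ for
the $w_i$ and $y_i$.
\item \textbf{Step 2:} The function $J$ has a constant value $J_l$ on
$(y_{l+1},y_l)$. Solve the linear system \eqref{eq:f2} for the $J_l$ and the
$e_{y_i}$.
\item \textbf{Step 3:} Minimize over $t\in(0,\infty)^{m-1}$ the function
\[
\sum_lJ_lt_l-\sum_{i<j}\omega_{ij}\log\big(1-e^{-(t_i+\dots+t_{j-1})}\big),
\]
where $\omega_{ij}=w_iw_j(y_i+y_j)$.
\end{itemize}
The derivative of $\log(1-e^{-r})$ is $k(r)$. So the function in Step 3 is
strictly convex, and by \eqref{eq:J} its gradient vanishes at
$t_l=\log(s_{l+1}/s_l)$. The unique minimizer gives the ratios of the rates.

\subsection{ON/OFF Sources}

The source sends packets at rate $\lambda$ while ON. It turns OFF at rate
$\alpha>0$ and back ON at rate $\beta>0$. Conditioning on the first transition
gives
\[
\E e^{-\theta A}=\frac{\lambda(\theta+\beta)}
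{\theta^2+(\lambda+\alpha+\beta)\theta+\lambda\beta}.
\]
Choose the time unit so that $s_1=1$, and write $s_2=R$. Then
\begin{equation}
\lambda=w_1+w_2R,\quad\beta=R/\lambda,\quad\alpha=1+R-\lambda-\beta .
\label{eq:ipp}
\end{equation}

Put $u_x=f_1(x)$ and $v_x=f_2(x)$ for $x=1,2,3$. Since
$u_x=w_1y_1^x+w_2y_2^x$, the points $y_1>y_2$ are the roots of
\[
(u_2-u_1^2)\,y^2-(u_3-u_1u_2)\,y+u_1u_3-u_2^2=0,
\]
and $w_1=1-w_2=(u_1-y_2)/(y_1-y_2)$. Equation \eqref{eq:f2} becomes
\[
v_x=x\big(e_{y_1}y_1^{x-1}+e_{y_2}y_2^{x-1}\big)+H\,(y_1^x-y_2^x),
\]
with $H=w_1w_2\big(y_1+(y_1+y_2)/(R-1)\big)$. The cubic with derivative
$(y-y_1)(y-y_2)$ eliminates $e_{y_1}$ and $e_{y_2}$, and we obtain
\begin{align}
H&=\frac{3(y_1+y_2)v_2-2v_3-6y_1y_2v_1}{(y_1-y_2)^3},\label{eq:H}\\
R&=1+\frac{y_1+y_2}{H/(w_1w_2)-y_1}.\label{eq:R}
\end{align}
These formulas require no knowledge of the playback law.

\section{Numerical Examples}
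\label{sec:num}

Take the ON/OFF source with $\lambda=2$, $\alpha=1/2$ and $\beta=3/2$. Its phases
have rates $1$ and $3$ and equal weights. Table~\ref{tab:ex} lists the six exact
probabilities for exponential playback with rate one, and for constant playback
of duration $d=\ln2$. The lower rows are computed from the upper rows alone.

\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{Exponential} & \textbf{Constant}\\ \hline
$u_1$ & $3/8$ & $5/16$\\
$u_2$ & $5/32$ & $17/128$\\
$u_3$ & $9/128$ & $65/1024$\\
$v_1$ & $25/256$ & $(39+38d)/512$\\
$v_2$ & $5/64$ & $(195+268d)/4096$\\
$v_3$ & $203/4096$ & $(819+1554d)/32768$\\ \hline
$y_1,\ y_2$ & $1/2,\ 1/4$ & $1/2,\ 1/8$\\
$w_1$ & $1/2$ & $1/2$\\
$H$ & $7/32$ & $13/64$\\
$R$ & $3$ & $3$\\ \hline
\end{tabular}
\caption{One source recovered under two playback laws}
\label{tab:ex}
\end{table}

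The two sets of probabilities differ, and so do the intermediate quantities
$y_2$ and $H$. Equation \eqref{eq:R} returns $R=3$ in both cases, and
\eqref{eq:ipp} then returns the original source.

\section{Conclusion and Discussion}
\label{sec:conc}

Among queues with mixed-exponential arrivals, starvation probabilities at
sufficiently many thresholds determine the arrival and playback laws up to the
time unit. For $m$ phases, any $2m$ thresholds are enough. The ballot formula at
infinitely many thresholds determines the M/M/1 queue among all GI/GI/1 queues
with positive times.

Three questions remain open. First, we have not identified general GI/GI/1
queues. Some condition is needed, since a queue with $A\le B$ almost surely
never starves. Second, Proposition~\ref{pr:sharp} concerns short files only.
With all file sizes, a number of thresholds independent of $m$ might suffice.
Third, our results use exact probabilities. For finitely many phases, $f_1(x)$
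and $f_2(x)$ decay exponentially in $x$, and we have not bounded the number of
sessions needed to estimate a source.

\section*{Appendix}

\noindent\textbf{Proof of Proposition~\ref{pr:sharp}:}
Let $\varphi_1,\dots,\varphi_{2m}$ be the bounded functions $e^{-s_it}$ and
$te^{-s_it}$, each centered to have mean zero under the law of $B$. A nonzero
real exponential polynomial has finitely many real zeros, and $B$ has infinite
support. So the covariance matrix of the $\varphi_j(B)$ is nonsingular. For small
$c\in\mathbb R^{2m}$, the function $1+\sum_jc_j\varphi_j$ is a probability density
with respect to the law of $B$. We use it to perturb the playback law.

Keep $s_1$ and the $\varphi_j$ fixed. Vary the other $m-1$ rates, the $m-1$ free
weights, and $c$. These $4m-2$ parameters map smoothly to the $4m-2$ numbers
$f_1(x),f_2(x)$, $x\in X$. We show that the Jacobian is nonsingular at the given
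queue. Let a dot denote the derivative along a direction in its kernel, let
$y_i=b(s_i)$, and let $\mathcal G$ be as in the proof of Theorem~\ref{th:main}.

From $f_1$ and $\sum_iw_i=1$ we get
\[
\sum\nolimits_i\big(\dot w_i\,g(y_i)+w_i\,\dot y_i\,g'(y_i)\big)=0,
\qquad g\in\mathcal G .
\]
Interpolation gives $\dot w_i=\dot y_i=0$. Put $r_{ij}=\log(s_j/s_i)$ and
$\omega_{ij}=w_iw_j(y_i+y_j)$. Differentiating \eqref{eq:f2} now gives, for
$g\in\mathcal G$,
\[
\sum_{i<j}\omega_{ij}k'(r_{ij})\,\dot r_{ij}\big(g(y_i)-g(y_j)\big)
+\sum_i\dot e_{y_i}g'(y_i)=0 .
\]
Choose $g$ with $g(y_i)=-\dot s_i/s_i$ and $g'(y_i)=0$. Then
$\sum_{i<j}\omega_{ij}k'(r_{ij})\dot r_{ij}^2=0$. Since $k'<0$ and $\dot s_1=0$, all
$\dot s_i$ vanish. Interpolation then gives $\dot e_{y_i}=0$. With the rates and
weights stationary, the equations $\dot y_i=\dot e_{y_i}=0$ say that
$\sum_j\dot c_j\varphi_j(B)$ is uncorrelated with every $\varphi_j(B)$. So
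$\dot c=0$, and the Jacobian is nonsingular.

Finally, add a phase with a new fixed rate and weight $\varepsilon$, and multiply
the other weights by $1-\varepsilon$. The probabilities are polynomials in
$\varepsilon$. By the implicit function theorem, for small $\varepsilon>0$ the
$4m-2$ parameters can be adjusted so that $f_1$ and $f_2$ keep their values on
$X$. The resulting source has $m+1$ phases. \done

\end{document}
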